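# Optimal product design and maximum cut: A short proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of Kohli and Krishnamurti's theorem that the share-of-choices problem is NP-hard. A market is associated with each graph so that product profiles are sets of vertices and the share of a profile is the size of its cut. All consumers have the same status-quo item, and each cares about two dichotomous attributes. The only result assumed is the NP-completeness of maximum cut. The case in which every consumer must be won is treated separately, using exact cover.

**Keywords:** Computational complexity, conjoint analysis, share of choices, maximum cut

## 1. Introduction

In conjoint analysis, a product is specified by one level of each of several attributes, and its utility to a consumer is the sum of the 'part worths' of these levels. A consumer switches to a new product if it has strictly higher utility than her status-quo item. The share-of-choices problem asks for a product to which as many consumers as possible switch.

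For example, suppose a consumer likes a sunroof, dislikes a tow bar just as much, and owns a car with neither. If the 0–1 variables $x$ and $y$ indicate these features in a new car, her gain from switching is

$$x-y. \tag{1}$$

She switches exactly when the car has the first feature and lacks the second.

Kohli and Krishnamurti (1989, Theorem 1) prove that the share-of-choices problem is NP-hard. They use satisfiability and max-2 satisfiability, with a consumer and a suitable status-quo item for each clause. Akchen and Mišić (2021) prove hardness of the logit version, from max-3 satisfiability in their preprint and from partition in the journal version. Closely related problems are studied under other names. Amaldi and Kann (1995) consider satisfying as many linear inequalities as possible, using reductions from exact cover and independent set. Lu et al. (2019) consider selecting the issues in an election so as to maximize a candidate's vote. Baharav, Constantinescu and Wattenhofer (2025) simplify an earlier proof that it is NP-hard to decide whether all voters prefer some proposal on binary issues to a given one.

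We show that consumers of the single kind (1), all owning the same product, suffice for NP-hardness, because counting those who switch is the same as counting the edges of a cut. The ingredients are standard: an edge can be replaced by two opposite arcs, and a directed cut counts satisfied conditions of the form '$u$ and not $v$' (see, e.g., Goemans and Williamson, 1995). We know of no earlier use of them for the share-of-choices problem.

Section 2 contains the complete proof of the theorem. Section 3 treats the case in which every consumer must switch. Section 4 compares the proof with the simplest earlier arguments known to us.

## 2. NP-hardness of the share-of-choices problem

An instance has $I$ consumers and $K$ attributes, each attribute having a finite set of levels. Consumer $i$ assigns a rational part worth $w_{ijk}$ to level $j$ of attribute $k$. A *product profile* $x=(x_1,\dots,x_K)$ selects a level $x_k$ for each attribute $k$. If the status-quo item of consumer $i$ is the profile $(s_{i1},\dots,s_{iK})$, her *relative utility* for $x$ is

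$$c_i(x)=\sum_{k=1}^{K}\left(w_{i,x_k,k}-w_{i,s_{ik},k}\right). \tag{2}$$

The problem is to maximize the *share* $n(x)$, the number of consumers with $c_i(x)>0$. Its decision form asks whether $n(x)\ge R$ for some $x$, where $R$ is a given integer. The decision form is in NP, since a profile serves as a certificate.

We use the following classical result.

*Maximum cut* (Garey, Johnson and Stockmeyer, 1976). Given an unweighted graph $G=(V,E)$ and a positive integer $R\le |E|$, it is NP-complete to decide whether there is a set $S\subseteq V$ such that at least $R$ edges join $S$ to $V\setminus S$.

**Theorem 1.** *The share-of-choices problem is NP-hard. Its decision form is NP-complete even if*

(a) *every attribute has two levels and every part worth is 0 or 1,*

(b) *all consumers have the same status-quo item, and*

(c) *every consumer has only two nonzero part worths.*

**Proof.** Given $G$, take one attribute with levels 0 and 1 for each vertex. A profile $x$ is then the indicator vector of a set $S\subseteq V$. Let the status quo be $x=0$.

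For each ordered pair $(u,v)$ of adjacent vertices, take one consumer who assigns part worth 1 to level 1 of $u$ and to level 0 of $v$, and part worth 0 to everything else. The construction takes polynomial time. The relative utility of this consumer is

$$c_{uv}(x)=x_u+(1-x_v)-1=x_u-x_v, \tag{3}$$

which is positive exactly when $u\in S$ and $v\notin S$. Hence $n(x)$ is the number of edges joining $S$ to $V\setminus S$. ∎

Because the part worths are 0 or 1, the problem is NP-hard in the strong sense. Kohli and Krishnamurti normalize utilities to be less than 1. Dividing every part worth by $K+1$ achieves this, here and in the next section, without changing any choice.

Unless P = NP, the number two in (c) cannot be lowered. If each consumer cares about only one attribute, the share is a sum of $K$ terms that can be maximized separately.

## 3. The case in which every consumer must switch

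The instances above have $R<I=2|E|$. Kohli and Krishnamurti's proof also covers $R=I$, although their theorem does not single out this case. It requires different instances: under (a) and (c), each consumer's condition involves at most two 0–1 variables, so winning all consumers is a 2-satisfiability problem.

The next result also follows from the voting result in Baharav, Constantinescu and Wattenhofer (2025), and we claim no priority for it. A direct proof is included for completeness.

*Exact cover* (Karp, 1972). Given subsets $S_1,\dots,S_m$ of a nonempty finite set $U$, it is NP-complete to decide whether some of them can be selected so that every element of $U$ lies in exactly one selected set.

**Theorem 2.** *The decision form with $R=I$ is NP-complete, even under restrictions* (a) *and* (b).

**Proof.** Let a profile be a 0–1 vector $(x_1,\dots,x_m,y,z)$, where $x_k=1$ selects $S_k$, and let the status quo be the zero vector. For each $e\in U$, put $t_e=\sum_{k:\,e\in S_k}x_k$ and take two consumers, with relative utilities $t_e$ and $y+z-t_e$. As in (3), a coefficient $+1$ is obtained from a unit part worth on level 1, and a coefficient $-1$ from a unit part worth on level 0. The construction takes polynomial time.

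All consumers switch if and only if

$$0<t_e<y+z\quad\text{for all } e\in U. \tag{4}$$

Since $t_e$ is an integer and $y+z\le 2$, (4) holds exactly when $y=z=1$ and $t_e=1$ for every $e$. Such a profile exists if and only if there is an exact cover. ∎

## 4. Comparison with earlier proofs

### *The reduction from satisfiability*

The first of Kohli and Krishnamurti's two cases already implies their theorem, so the fair comparison is with that case in its shortest form:

1. Discard every clause that contains both a variable and its negation.
2. Treat variables as attributes and clauses as consumers. A level is worth 1 to a consumer if the corresponding literal is in her clause, and 0 otherwise.
3. Give each consumer a status-quo item that falsifies her clause.
4. Check that her relative utility is the number of true literals in the clause.

Steps 1 and 3 are implicit in their requirement that all status-quo levels have zero part worth. The proof of Theorem 1 has counterparts of Steps 2 and 4 only. Its status quo does not depend on the consumer or on the edges, and its whole verification concerns the sign of $x_u-x_v$.

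This saving cannot be made by rewording their argument. Suppose that attributes are dichotomous, part worths are nonnegative, and status-quo levels have zero part worth, as in both of their cases. If the status quo is common, the profile that differs from it in every attribute maximizes every consumer's utility at once, and the problem is trivial. Their construction therefore needs different status-quo items. Ours drops the zero-part-worth requirement, which is not part of their theorem, and obtains hardness from conflicting tastes alone.

### *Reductions from independent set and partition*

The independent-set construction for linear inequalities (Amaldi and Kann, 1995) can be read as a market with a common status quo. The consumer for vertex $v$ has relative utility $x_v-\sum_u x_u$, the sum running over the neighbors of $v$. The share of a set is then the number of isolated vertices in the subgraph it induces. A further argument, with one inequality in each direction, identifies the maximum share with the independence number. Theorem 1 needs no such step, since share and cut size are the same function.

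A reduction from partition, of the kind Akchen and Mišić use for the logit model, must place thresholds on both sides of a target sum. It also relies on large part worths, so it does not give hardness under (a).

### *The results assumed*

These comparisons count a classical NP-complete problem as one citation, as is usual for hardness proofs. The maximum-cut result comes from the same paper that Kohli and Krishnamurti cite for max-2 satisfiability. It is itself derived from satisfiability, so the simplification claimed is in the reduction and its verification, and not in the length of the whole chain back to Cook's theorem.

## 5. Conclusion

Maximum cut is the share-of-choices problem for a market in which everyone owns the same product and each consumer likes one feature and dislikes another. The NP-hardness theorem follows from the single identity (3). The earlier reductions are already short, so the saving is small in absolute terms. It consists of removing the construction of individual status-quo items without adding any step in its place.
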